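# A Sharp Approximation Threshold for Attacking Three-Candidate Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Optimal Attack problem of Dey, Misra, Nath and Shakya, an attacker deletes up to $k_a$ voter groups, and a defender then restores some of them to recover the outcome. We ask how well one can approximate the number of restorations that the best attack forces. We consider elections with $m$ candidates, a unique winner and binary vote counts, under any scoring rule or the Condorcet rule. Treating one rival of the winner at a time gives an $(m-1)$-approximation in polynomial time. Our main result is that this is optimal for three candidates: for every $\varepsilon>0$, approximation within $2-\varepsilon$ is $\Sigma_2^p$-hard. Thus even an NP oracle does not improve the factor, unless the polynomial hierarchy collapses. It follows that Optimal Attack, previously known to be coNP-hard with three candidates, is $\Sigma_2^p$-complete. The proof establishes the same threshold for the largest zero-sum-free sublist of a list of integers. When $m$ is part of the input, approximation within $m^{1-\varepsilon}$ is NP-hard.

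## 1 Introduction

An election can be subverted by destroying the ballots of a few districts. Yin et al. [24] studied a defender who guards some districts before such an attack. Dey et al. [6] reversed the order of play. In their Optimal Attack problem the attacker commits first, and the defender chooses which of the attacked groups to save. They proved that the problem is coNP-hard with three candidates, and W[1]-hard parameterized by the two budgets together.

Their three-candidate reduction turns on a single unit of the defender's budget. It therefore leaves open whether planning an attack is hard in any robust sense. An attacker can always choose one rival of the winner and strike the groups that most favor the winner over that rival. With three candidates, this forces at least half as many restorations as the best attack. *Can an attacker who plays the two rivals against each other be sure of doing better?* We show that, computationally, he cannot.

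| Candidates | Polynomial-time factor | Hardness of approximation |
|---|---|---|
| $m=2$ | $1$ | none |
| $m=3$ | $2$ | $\Sigma_2^p$-hard within $2-\varepsilon$ |
| fixed $m\ge4$ | $m-1$ | $\Sigma_2^p$-hard within $2-\varepsilon$ |
| $m$ in the input | $m-1$ | NP-hard within $m^{1-\varepsilon}$ |

*Table 1: Approximating the number of restorations forced by the best attack (Theorems 8, 11 and 12). The winner is unique and vote counts are in binary.*

The closest election model is that of Elkind et al. [9], where an attacker alters ballots to elect a chosen candidate and a defender orders recounts. They proved $\Sigma_2^p$-completeness for weighted plurality over districts with three candidates, and NP-hardness when votes are simply totaled. They also connected three candidates with zero sums, to show that answering a *given* attack is hard. We use the same connection. Gowda et al. [13] studied that model's parameterized complexity and asked about approximating recounts.

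Exact $\Sigma_2^p$-completeness is known for many interdiction problems, including that of Subset Sum [14]. It does not imply hardness of approximation: knapsack interdiction is $\Sigma_2^p$-complete [4] and has an approximation scheme [5]. Inapproximability in the polynomial hierarchy was developed in [17, 19, 22, 23], and our use of codes follows the approach of Umans [23] and Mossel and Umans [22].

Largest subsets of integers avoiding one fixed equation were studied in [8, 21]; those problems lie in NP. For zero-sum-free sets, encoding an arc $(u,v)$ as $B^u-B^v$ for large $B$ captures Maximum Acyclic Subgraph. The unique-games hardness of that problem [15] thus transfers with factor $2-\varepsilon$. This route can give only NP-hardness, because acyclicity is easy to test.

**Contribution:** We determine the approximation threshold for three candidates. At factor $2$ the problem is solved by sorting, and below $2$ it is $\Sigma_2^p$-hard under deterministic reductions. We know of no earlier $\Sigma_2^p$-hardness of approximation for this problem or for zero-sum-free sublists. We also show that it is $\Sigma_2^p$-hard to tell whether moving second saves the defender almost nothing or almost half of her budget. Against an unlimited attacker, half is the most it can save with three candidates.

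The difficulty is that the reduction needs two opposite properties. On a yes-instance, omitting a tiny fraction of the numbers must destroy every zero sum. On a no-instance, a zero sum must survive the omission of almost half of them, chosen adversarially. We obtain both by representing a proof through many small pieces, none of which reveals anything about it, and requiring a quorum of signers to endorse the same proof. The Chinese remainder theorem then turns the quorum conditions into one equation.

## 2 Preliminaries

An election has $m$ candidates and voter groups $\mathcal G_1,\dots,\mathcal G_n$. As in [6], a group lists its distinct votes with their multiplicities in binary.

**Voting Rules:** A scoring rule is given by polynomial-time computable integer vectors $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$. It selects the candidates of highest total score. The Condorcet rule selects the candidate who beats every other in a pairwise majority contest, and selects all candidates if there is none.

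We assume that the election has a unique winner $c^\star$, and call the other candidates *rivals*. Let $g_i(x)$ be the lead of $c^\star$ over rival $x$ in $\mathcal G_i$, measured in score or in pairwise margin. Put $\Delta_x=\sum_i g_i(x)>0$. Under either kind of rule, deleting a set $J$ of groups preserves the outcome exactly when
$$\sum_{i\in J}g_i(x)<\Delta_x\qquad\text{for every rival }x.$$

**Definition 1 (Response number).** An attack is a set $I$ of at most $k_a$ groups. It *forces* $f$ restorations if $f$ is the least size of a set $I'\subseteq I$ such that deleting $I\setminus I'$ preserves the outcome. The *response number* $\rho$ is the largest number forced by an attack. Optimal Attack asks whether $\rho>k_d$.

**Gap Problems:** Two cases are *$\Sigma_2^p$-hard to distinguish* if a polynomial-time reduction maps the yes-instances of a $\Sigma_2^p$-complete problem to the first and its no-instances to the second. Throughout, $\varepsilon$ is a small constant and $1/\varepsilon$ is an integer. We use three known results.

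**List Decoding [16]:** For every fixed prime $q$ and $\xi>0$, there is a polynomial-time encoding $\mathrm{Enc}$ of binary strings by words in $\mathbb F_q^\ell$ with the following property. Given a word, one can list in polynomial time all $x$ for which $\mathrm{Enc}(x)$ agrees with it in at least $(1/q+\xi)\ell$ positions.

**PCPs of Proximity [2, 7]:** For every $\delta>0$ there is $\eta_0>0$ such that a nondeterministic circuit accepting $\mathcal L\subseteq\{0,1\}^N$ can be converted in polynomial time into a 3-CNF formula, on $u_1,\dots,u_N$ and auxiliary variables, with two properties.

- Every $u\in\mathcal L$ extends to a satisfying assignment.
- If an assignment violates less than an $\eta_0$ fraction of the clauses, its $u$-part is within Hamming distance $\delta N$ of a member of $\mathcal L$.

The nondeterministic form follows from the deterministic one by repeating the input until it outweighs the witness.

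**Expanders [7, 18]:** For every $\lambda>0$ there is $k$ such that, on any given vertex set, one can construct in polynomial time a $k$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. Let a nonempty vertex set $F$ have density $f$, and let $d_F(c)$ be the fraction of the neighbors of $c$ that lie in $F$. The eigenvalue bound gives
$$\Big|\mathop{\mathbb E}_{c\in F}d_F(c)-f\Big|\le\lambda,\tag{1}$$
$$\mathop{\mathbb E}_{c}\,(d_F(c)-f)^2\le\lambda^2.\tag{2}$$

## 3 Hardness Results for Zero-Sum-Free Lists

We reach lists of integers through two intermediate problems. The first concerns 3-colorings.

**Definition 2 (Tagged graph).** A tagged graph consists of a vertex set $V$ and nonempty edge multisets $E_1,\dots,E_N$ of equal size. The indices $\sigma\in[N]$ are its *tags*. For $U\subseteq[N]$, let $E_U$ be the multiset union of the $E_\sigma$ with $\sigma\in U$.

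**Lemma 3.** *For every $\varepsilon$ there are $\delta,\eta\in(0,1)$ such that, given a tagged graph and a rational $\beta\in[8\delta,1]$, the following cases are $\Sigma_2^p$-hard to distinguish.*

- *Yes: There is a set $X$ of at most $\varepsilon N$ tags such that, for every $Y\subseteq[N]\setminus X$ with $|Y|\ge(\beta-2\delta)N$, every 3-coloring leaves at least an $\eta$ fraction of $E_Y$ monochromatic.*
- *No: Every set of at least $\varepsilon N$ tags contains a set $U$ with $|U|=\beta N$ for which $E_U$ is 3-colorable.*

*Proof.* Given a Boolean formula $\varphi(x,y)$, call $x$ *refuted* if $\varphi(x,y)$ holds for some $y$. Deciding whether an unrefuted $x$ exists is $\Sigma_2^p$-complete.

Fix a prime $q\ge1/\varepsilon$, and use the code above with $\xi=\varepsilon/(2q^2)$. The tags are the $N=q\ell$ elements of $[\ell]\times\mathbb F_q$. Put
$$X(x)=\{(j,\mathrm{Enc}(x)_j):j\in[\ell]\},\qquad b=\lceil\varepsilon\ell\rceil,\qquad \beta=b/N,\qquad\delta=\varepsilon/(8q^2).$$
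Call a set of tags $U$ *valid* if it has the form $S\times\{c\}$ with $|S|=b$, and every $x$ with $|U\cap X(x)|<b/(2q)$ is refuted.

Validity is in NP. Indeed, suppose that $c$ occupies fewer than $b/(2q)$ positions of $S$ in $\mathrm{Enc}(x)$. Then another symbol $c'$ occupies at least $(1/q+1/(2q^2))b$ of them. Some symbol $c''$ occupies at least a $1/q$ fraction of the positions outside $S$. So $\mathrm{Enc}(x)$ agrees in at least $(1/q+\xi)\ell$ positions with the word that equals $c'$ on $S$ and $c''$ elsewhere. Decoding these $q^2$ words lists every relevant $x$, and we guess a refutation for each.

Apply the PCP of proximity, with parameter $\delta$, to the indicator vectors of valid sets. Then apply the standard reduction from 3-SAT to 3-coloring. It has a triangle $\{\mathsf{true},\mathsf{false},\mathsf{base}\}$, a triangle $\{u,\bar u,\mathsf{base}\}$ for each variable, and a gadget for each clause.

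Let $E_0$ contain, for each clause, its gadget, a copy of the first triangle, and copies of the triangles of its variables. Each clause contributes the same constant number $c_0$ of edges. Let $E_\sigma$ consist of $E_0$ and $|E_0|$ copies of the edge $\{u_\sigma,\mathsf{false}\}$.

In the forward direction, let $x$ be unrefuted and take $X=X(x)$, which has size $N/q\le\varepsilon N$. Every valid set has at least $b/(2q)\ge4\delta N$ tags in $X$. Given a coloring, declare a variable true when its color differs from that of $\mathsf{false}$. A clause is then satisfied whenever its $c_0$ edges are properly colored.

If less than an $\eta_0/c_0$ fraction of $E_0$ is monochromatic, the set of tags with $u_\sigma$ true is within distance $\delta N$ of a valid set. It therefore has at most $(\beta-3\delta)N$ members outside $X$. So at least $\delta N$ tags of $Y$ have a monochromatic edge $\{u_\sigma,\mathsf{false}\}$. In either case the claim holds with $\eta=\frac12\min(\eta_0/c_0,\delta)$.

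In the other direction, suppose that every $x$ is refuted. Any $\varepsilon N$ tags include a set $U=S\times\{c\}$ with $|S|=b$, and this set is valid. A satisfying assignment extending its indicator vector gives a proper coloring of $E_U$. ∎

In Lemma 3 the adversary can remove only tags. In our second problem he can remove arbitrary pieces of the instance.

**Definition 4 (Gate system).** A gate system has a set $\mathcal T$ of *types*, a set of *gates* with pairwise disjoint sets of *slots*, and a *tolerance* $h\ge1$. Each type *triggers* some gates and *fills* some slots. A set $J\subseteq\mathcal T$ *satisfies* a gate if at most $h$ slots of that gate are filled by no member of $J$. The set $J$ is *closed* if it satisfies every gate triggered by one of its members. The system has *width* $D$ if $h\le D$ and each type triggers and fills at most $D$ gates and slots in total.

The next proof uses random color permutations to hide a coloring, as in zero-knowledge proofs [12] and their use in hardness reductions [10]. It decodes a coloring by fixing many coordinates, in the spirit of [11], with the counting argument behind Bondy's theorem [3].

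**Lemma 5.** *For all constants $\varepsilon$ and $C\ge1$ there is $D$ such that, given a gate system of width $D$ and a positive integer $Q\le|\mathcal T|$, the following cases are $\Sigma_2^p$-hard to distinguish.*

- *Yes: Some set of at least $(1-\varepsilon)|\mathcal T|$ types has no nonempty closed subset of size at most $CQ$.*
- *No: Every set of at least $\varepsilon|\mathcal T|$ types has a nonempty closed subset of size at most $Q$.*

*Proof.* Apply Lemma 3 with $\varepsilon/2$, obtaining $\delta$ and $\eta$. Choose the following constants in order, with $r,t,K$ integers:
$$\zeta=\frac{\varepsilon\delta}{200},\qquad R=\Big\lceil\frac{4\ln(8/\varepsilon)}{\delta\zeta}\Big\rceil,\qquad r\ \text{ such that }\ (1-\eta/2)^r<\frac{\zeta}{18rR},$$
$$\nu=\frac{\zeta}{9rR},\qquad\lambda=\frac{\delta\nu}2,\qquad t>\frac{16C}{\nu^2\eta\delta},\qquad K\ge\frac{800(r+Rt)^2}{\varepsilon^2\delta}.$$
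Replace the graph by $K$ disjoint copies, and each $E_\sigma$ by the union of its copies. This preserves both cases of Lemma 3.

**Types.** Let $H$ be the multiset of endpoints of all edges in $E_{[N]}$. Let $\mu$ be the distribution on $V$ of a uniform element of $H$.

A *center* $T$ consists of a position in $[t]$, called its *hole*, and an element of $H$ in each of the other $t-1$ positions. Placing a vertex $u$ in the hole gives a word $T[u]\in V^t$. If $a$ assigns colors to the other $t-1$ positions, placing a color $c$ in the hole gives $a[c]\in[3]^t$.

A *question* is a tuple
$$\omega=(\sigma,\gamma,e_1,\dots,e_r,T_1,\dots,T_R),$$
where $\sigma,\gamma\in[N]$, each $e_j\in E_\sigma$, and each $T_i$ is a center. We call $\sigma$ its tag. Let $\Omega$ be the set of questions, with repeated elements of multisets distinguished, and put $Q=|\Omega|$.

A *type* is a question together with a labeling. The labeling gives two distinct colors to the ends of each $e_j$, and a string $a_i$ of $t-1$ colors to each $T_i$. Different occurrences of a vertex need not get the same color. All questions have equally many labelings.

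**Gates.** We arrange the gates in *blocks*. A block has a set of *classes*, a threshold $\theta$, and a $k$-regular expander with parameter $\lambda$ on its classes. Types fill and trigger classes.

Each class $c$ gives a gate, triggered by the types that trigger $c$. This gate has one slot for each of the $k$ neighbors $c'$ of $c$, filled by the types that fill $c'$. It also has $\lceil\theta k\rceil$ slots that no type fills. We set $h=k$. The gate is thus satisfied exactly when at least a $\theta$ fraction of the neighbors of $c$ are filled.

There are three kinds of blocks.

- A *word block* $(w,a)$, for $w\in V^t$ with $\mu^t(w)>0$ and $a\in[3]^t$, has threshold $\nu$. Its classes are the triples $(\omega,i,u)$ such that $u$ is one of the $2r$ endpoint occurrences in $\omega$ and $T_i[u]=w$. There are $2rRQ\,\mu^t(w)$ of them. For each $i$ and $u$, a type that gives color $c$ to $u$ fills and triggers $(\omega,i,u)$ in the block $(T_i[u],a_i[c])$.
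- A *signature block* $(i,T,a,\sigma)$ has threshold $\nu$. Its classes are the questions with tag $\sigma$ and $T_i=T$. For each $i$, a type fills and triggers its question in the block $(i,T_i,a_i,\sigma)$.
- A *quorum block* $(T,a)$ has threshold $\beta-\delta$. Its classes are the tags. A type fills $\sigma$ in each of the $R$ blocks $(T_i,a_i)$. It triggers only $\gamma$, and only in the block $(T_1,a_1)$.

The system has polynomial size and constant width.

**Forward direction.** Let $X$ be as in Lemma 3. We show that the types with tags outside $X$ witness the Yes case. Suppose that they contain a nonempty closed set $J$ with $|J|\le CQ$.

In word and signature blocks, every filled class is also triggered. Hence (1) implies:

> $(*)$ If $J$ fills a class of a word or signature block, it fills at least a $\nu-\lambda\ge\nu/2$ fraction of the classes of that block.

Let $\Lambda(w)$ be the set of strings $a$ such that $J$ fills a class of the word block $(w,a)$. Each type fills $2rR$ classes of word blocks, so $(*)$ gives
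$$\mathop{\mathbb E}_{w\sim\mu^t}|\Lambda(w)|\le 2C/\nu.$$

Call a position *ambiguous for $w$* if two members of $\Lambda(w)$ differ in that position only. Choose one such pair for each ambiguous position. These pairs form a forest on $\Lambda(w)$, since going around a cycle would change some position exactly once. So $w$ has at most $|\Lambda(w)|$ ambiguous positions.

Call a vertex $u$ *ambiguous for $T$* if the hole of $T$ is ambiguous for $T[u]$. For uniform $T$ and $u\sim\mu$, the word $T[u]$ has distribution $\mu^t$ and is independent of the hole. So $u$ is ambiguous for $T$ with probability at most $2C/(\nu t)$. Call $T$ *good* if its ambiguous vertices have $\mu$-measure at most $\eta\delta/4$. By Markov's inequality and the choice of $t$, less than a $\nu/2$ fraction of the centers are not good.

Take any member of $J$ and apply $(*)$ to its signature block with $i=2$. The first center is uniform among the questions of that block. So some member of $J$ has a good first center $T$, say with label $a$.

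Apply $(*)$ to the signature block of this member with $i=1$. It shows that $J$ triggers at least a $\nu/2$ fraction of the classes $\gamma$ in the quorum block $(T,a)$. Let $Y$ be the set of tags that $J$ fills in that block. If $|Y|<(\beta-2\delta)N$, then by (2) at most a $\lambda^2/\delta^2<\nu/2$ fraction of its gates are satisfied. Therefore $|Y|\ge(\beta-2\delta)N\ge\delta N$. Also $Y\cap X=\emptyset$.

Define a coloring $\chi$ by choosing $\chi(u)$ with $a[\chi(u)]\in\Lambda(T[u])$ when possible, and arbitrarily otherwise.

For each $\sigma\in Y$, the set $J$ fills a class of some signature block $(i,T,a,\sigma)$. Let $F_\sigma\subseteq E_\sigma$ consist of the edges appearing in the members of $J$ that fill classes of this block. By $(*)$,
$$(|F_\sigma|/|E_\sigma|)^r\ge\nu/2>(1-\eta/2)^r.$$
So $F_\sigma$ misses less than an $\eta/2$ fraction of $E_\sigma$.

An edge $uv\in F_\sigma$ receives distinct colors $c,c'$ from one of these members. Then $a[c]\in\Lambda(T[u])$ and $a[c']\in\Lambda(T[v])$. If neither endpoint is ambiguous for $T$, it follows that $\chi(u)=c\ne c'=\chi(v)$.

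Since $T$ is good and $|Y|\ge\delta N$, at most a fraction $2(\eta\delta/4)/\delta=\eta/2$ of $E_Y$ has an ambiguous endpoint. Thus less than an $\eta$ fraction of $E_Y$ is monochromatic, contradicting Lemma 3.

**Other direction.** Let $\mathcal A$ contain at least an $\varepsilon$ fraction of the types. Let $p_\sigma$ be its density among the types with tag $\sigma$. At least $\varepsilon N/2$ tags have $p_\sigma\ge\varepsilon/2$. Among them choose $U$ with $|U|=\beta N$, and a coloring of $V$ that is proper on $E_U$.

Permute the three colors uniformly and independently in each of the $K$ copies. The resulting coloring labels each question with tag in $U$, giving its *honest type*. Let $f_\sigma$ be the fraction of the questions with tag $\sigma$ whose honest type lies in $\mathcal A$.

Take two independent questions with tag $\sigma\in U$. Their edges and center entries lie in pairwise distinct copies except with probability $\kappa\le2(r+Rt)^2/K$. When they do, their labelings are uniform and independent. Hence
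$$|\mathbb Ef_\sigma-p_\sigma|\le\kappa,\qquad|\mathbb Ef_\sigma^2-p_\sigma^2|\le\kappa,\qquad\mathbb E(f_\sigma-p_\sigma)^2\le3\kappa.$$
It follows that $\Pr[f_\sigma<\varepsilon/4]\le48\kappa/\varepsilon^2\le\delta/8$. Fix permutations for which at most $\delta N/8$ tags of $U$ have $f_\sigma<\varepsilon/4$.

Start with all honest types in $\mathcal A$ whose tags are the remaining tags of $U$. There are at most $Q$ such types. Repeat the following step while possible.

> *Delete* one type that triggers an unsatisfied gate, and charge the deletion to that gate. If its tag now retains less than an $\varepsilon/8$ fraction of its $Q/N$ questions, *discard* the tag and all its types.

The final set is closed. To prove that it is nonempty, we show that at most $\delta N/8$ tags are ever discarded. Suppose otherwise, and consider the moment just before the step that exceeds this bound. We count the deletions up to and including that step.

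Consider a word or signature block, and let $F$ be the set of its classes to which deletions are charged. Each class is filled by at most one honest type. When $c\in F$ is charged, fewer than $\nu k$ of its neighbors are filled. The filled classes at that time include $c$ and all members of $F$ charged later. Counting each edge from its earlier end gives $\mathbb E_{c\in F}\,d_F(c)\le2\nu$. By (1), $F$ has density at most $3\nu$.

Only blocks whose labels agree with the coloring are involved, and these have at most $3rRQ$ classes in total. So word and signature blocks account for at most $9\nu rRQ=\zeta Q$ deletions.

For quorum blocks, say that a tag *signs* $T$ if one of its current types has $T$ among its centers. At the moment under consideration, at least $(\beta-\delta/4)N$ tags survive. If a surviving tag fails to sign a fraction $\phi$ of the centers, then $(1-\phi)^R\ge\varepsilon/8$. Hence $\phi\le\delta\zeta/4$.

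By Markov's inequality, all but a $\zeta$ fraction of the centers are signed by at least $(\beta-\delta/2)N$ tags. For each of these centers, (2) shows that at most a $4\lambda^2/\delta^2\le\zeta$ fraction of the gates in its honestly labeled quorum block are unsatisfied. An unsatisfied gate never becomes satisfied again, and $(T_1,\gamma)$ is uniform over $\Omega$. So quorum blocks account for at most $2\zeta Q$ deletions.

There are thus at most $3\zeta Q$ deletions. But each discarded tag has suffered more than $\varepsilon Q/(8N)$ deletions. Discarding more than $\delta N/8$ tags requires more than $\varepsilon\delta Q/64>3\zeta Q$ deletions, a contradiction. ∎

We now turn gates into numbers. A list of integers is *zero-sum-free* if no nonempty sublist sums to zero. Sublists need not be consecutive. In a list of nonzero integers, the entries of the more frequent sign give a $2$-approximation to the largest zero-sum-free sublist.

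**Theorem 6.** *For every $\varepsilon$, given a list of $s$ positive and $s$ negative integers in binary, the following cases are $\Sigma_2^p$-hard to distinguish.*

- *Yes: Some sublist of size at least $(2-\varepsilon)s$ is zero-sum-free.*
- *No: No sublist of size at least $(1+\varepsilon)s$ is zero-sum-free.*

*Moreover, $\varepsilon s$ may be assumed to be an integer.*

*Proof.* Apply Lemma 5 with $\varepsilon/2$ and $C=4/\varepsilon$. We may assume $D\ge2$. Give each type $D$ *ports*.

- Each gate that the type triggers has one port, which acts on all slots of that gate.
- Each slot that the type fills has one port, which acts on that slot alone.
- Any remaining ports act on nothing.

Put $A=8/\varepsilon$. Choose $P>2^hACDQ$, and put $\Pi=D(2P)^h$ and $B=8\Pi/\varepsilon$. Give the slots $y$ distinct primes $p_y\in[P,2P]$, and the types $\tau$ distinct primes $\pi_\tau\in[\Pi,2\Pi]$. By Chebyshev's bound, a polynomially large $P$ provides enough primes. Let $M$ be the product of all these primes, and put
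$$s=|\mathcal T|A^DB,\qquad L=\Big\lfloor\frac{\varepsilon s}{2\Pi Q}\Big\rfloor-1.$$
Since $Q\le|\mathcal T|$, the fraction here is at least $4$. Consequently $L\ge\varepsilon s/(4\Pi Q)$.

The list has the following entries.

- For each type $\tau$ and each $c\in[A]^D$, it has $B$ copies of a positive integer $z_{\tau,c}\in[LM,(L+1)M)$. This integer is $1$ modulo $\pi_\tau$ and $0$ modulo the other type primes. Modulo $p_y$, it is the sum of $c_i$ over the ports $i$ of $\tau$ that act on $y$.
- It has $s$ copies of $-M$.

The Chinese remainder theorem determines each $z_{\tau,c}$. The list is computable in polynomial time.

In the forward direction, take all negative entries, and all positive entries whose types lie in the set given by Lemma 5. These are at least $(2-\varepsilon)s$ entries. Suppose that they contain a nonempty zero-sum sublist, and let $J$ be the set of types of its positive entries.

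There is at least one positive entry, and there are at most $s/L\le C\Pi Q$. Their sum is divisible by $M$. Reducing modulo $\pi_\tau$ shows that each $\tau\in J$ occurs at least $\Pi$ times. Thus $0<|J|\le CQ$.

Consider a gate triggered by $J$. Let $Z$ be the sum, over the chosen entries whose types trigger it, of the coordinate $c_i$ at the port of that gate. Then
$$0<Z\le AC\Pi Q<P^{h+1}.$$
If $J$ does not fill a slot $y$ of the gate, these are the only ports that act on $y$, so $p_y$ divides $Z$. There are at most $h$ such primes. Hence $J$ is closed, a contradiction.

In the other direction, take any sublist of size at least $(1+\varepsilon)s$. It has at least $\varepsilon s$ entries of each sign. Call a type *dense* if the sublist has at least an $\varepsilon/2$ fraction of its entries. At least an $\varepsilon/2$ fraction of the types are dense. Lemma 5 gives a nonempty closed set $J$ of at most $Q$ dense types.

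For $\tau\in J$, call $c$ *available* if the sublist has at least $2\Pi=\varepsilon B/4$ copies of $z_{\tau,c}$. The available vectors have density at least $\varepsilon/4>1/A$. So, for each port $i$, two available vectors differ in coordinate $i$ only, by some $d$ with $0<d<A$.

For each port, choose $(2P)^h$ entries of type $\tau$, initially all with the smaller vector of its pair. This makes $\Pi$ entries. Add entries with any available vector until there are exactly $\pi_\tau$. Since $\pi_\tau\le2\Pi$, we never run out of copies, either now or in the switches below. The sum of the chosen entries is $0$ modulo every type prime.

Switching $j$ of a port's entries to the larger vector adds $jd$ to the residues at the slots on which the port acts. It changes no other residue. Here $j$ can be anything from $0$ to $(2P)^h$, and $d$ is invertible modulo every $p_y$. So a port can set to zero the residues at any $h$ or fewer of the slots on which it acts.

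First, for each gate triggered by $J$, use one of its ports to clear the slots of the gate that $J$ does not fill. Next, for each slot that $J$ fills, use one port of that slot to clear it. No port of $J$ acts on any other slot.

The sum is now a positive multiple of $M$, and it is at most $2\Pi Q(L+1)M\le\varepsilon sM$. The sublist has enough copies of $-M$ to cancel it. ∎

## 4 Hardness Results for Elections

Given $v_1,\dots,v_n\in\mathbb Z^{m-1}$, call $I\subseteq[n]$ *free* if no nonempty $J\subseteq I$ has $\sum_{i\in J}v_i\le0$ in every coordinate. The next lemma uses standard vote gadgets [1, 20], which also underlie the reductions in [6].

**Lemma 7.** *Let $\alpha$ be the largest size of a free set. For every scoring rule and the Condorcet rule, one can construct in polynomial time an election with $m$ candidates, $n+1$ groups and a unique winner such that, for $k_a=n+1$,*
$$\alpha\le\rho\le\alpha+1.$$

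*Proof.* Index the coordinates by the rivals. We first construct, for each rival $x$, profiles in which $c^\star$ leads $x$ by $\kappa$ or by $-\kappa$ and leads every other rival by zero. The constant $\kappa>0$ does not depend on $x$.

For a scoring rule, fix $j$ with $\alpha_j>\alpha_{j+1}$. Take the $m$ cyclic shifts of a vote in which $x$ immediately precedes $y$. Swap $x$ and $y$ in the shift where they occupy positions $j$ and $j+1$. Starting from equal scores, this transfers $\alpha_j-\alpha_{j+1}$ points from $x$ to $y$. Making this transfer, or its reverse, for every $y\ne x$ gives the two profiles, with $\kappa=m(\alpha_j-\alpha_{j+1})$.

For the Condorcet rule, take one vote that begins with $c^\star\succ x$ and one that ends with it, with the other candidates in opposite orders. This gives $\kappa=2$. Exchanging $c^\star$ and $x$ reverses the sign.

Using copies of these profiles, give $\mathcal G_i$ the lead vector $\kappa v_i$. Add a group $\mathcal G_0$ with lead vector $\kappa(\mathbf 1-\sum_iv_i)$. Then $\Delta_x=\kappa$ for every rival. Deleting $J\subseteq[n]$ preserves the outcome exactly when $\sum_{i\in J}v_i\le0$.

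If a free set is attacked, all of it must be restored, so $\rho\ge\alpha$. Conversely, given an attack $I$, choose a maximal $J\subseteq I\setminus\{0\}$ with $\sum_{i\in J}v_i\le0$, and restore $I\setminus J$. By maximality, $I\setminus(J\cup\{0\})$ is free. So $\rho\le\alpha+1$. ∎

**Theorem 8.** *Fix $m\ge3$ and $\varepsilon>0$. For every scoring rule and the Condorcet rule, it is $\Sigma_2^p$-hard to distinguish $\rho\ge(2-\varepsilon)s$ from $\rho\le(1+\varepsilon)s$ in elections with $m$ candidates, a unique winner, $2s+1$ groups and $k_a=2s+1$. Hence approximating $\rho$ within any constant factor below $2$ is $\Sigma_2^p$-hard.*

*Proof.* Take the list $z_1,\dots,z_{2s}$ of Theorem 6, and put $v_i=(z_i,-z_i,0,\dots,0)$. The free sets are exactly the zero-sum-free sublists. So either $\alpha\ge(2-\varepsilon)s$ or $\alpha\le(1+\varepsilon)s-1$. Now apply Lemma 7. ∎

**Corollary 9.** *For every fixed $m\ge3$, every scoring rule and the Condorcet rule, Optimal Attack is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an NP oracle always finds an attack that forces at least $(1/2+\varepsilon)\rho$ restorations.*

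*Proof.* The problem asks whether some attack defeats every response, so it lies in $\Sigma_2^p$. Hardness follows by taking $k_d=(1+\varepsilon)s$ in Theorem 8. The number of restorations forced by a given attack is computable with an NP oracle. An algorithm as stated would therefore decide the gap problem of Theorem 8, for a small enough error parameter, in $\mathrm P^{\mathrm{NP}}$. ∎

Let $\rho_{\mathrm{first}}$ be the least number of groups that the defender must guard if she moves first, as in the Optimal Defense problem [6, 24]. In the election of Theorem 8, deleting any one of $\mathcal G_1,\dots,\mathcal G_{2s}$ changes the outcome. So $\rho_{\mathrm{first}}\in\{2s,2s+1\}$, and adjusting $\varepsilon$ gives the following.

**Corollary 10.** *For every $\varepsilon>0$, every scoring rule and the Condorcet rule, it is $\Sigma_2^p$-hard to distinguish $\rho\ge(1-\varepsilon)\rho_{\mathrm{first}}$ from $\rho\le(1/2+\varepsilon)\rho_{\mathrm{first}}$, even with three candidates, a unique winner and an unlimited attacker.*

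With many candidates, a short reduction gives a much larger factor.

**Theorem 11.** *For every $\varepsilon>0$, every scoring rule and the Condorcet rule, approximating $\rho$ within $m^{1-\varepsilon}$ is NP-hard when $m$ is part of the input, even with a unique winner.*

*Proof.* Given a graph, use one coordinate and one vector for each vertex. The vector $v_u$ is $1$ at $u$, is $-1$ at the neighbors of $u$, and is $0$ elsewhere. Then $\sum_{u\in J}v_u\le0$ exactly when every vertex of $J$ has a neighbor in $J$. The free sets are thus the independent sets. For every $\varepsilon'>0$, approximating the independence number of an $n$-vertex graph within $n^{1-\varepsilon'}$ is NP-hard [25]. Lemma 7, with $m=n+1$, completes the proof. ∎

## 5 The Approximation Algorithm

We now match Theorem 8 for three candidates. For a rival $x$, sort the numbers $\max(g_i(x),0)$ as $b_1^x\ge b_2^x\ge\cdots$, padded with zeros. Let $\rho_x$ be the least $j\ge0$ for which
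$$b^x_{j+1}+\dots+b^x_{k_a}<\Delta_x.$$

**Theorem 12.** *For every scoring rule and the Condorcet rule, every election with a unique winner and every $k_a$,*
$$\max_x\rho_x\le\rho\le\sum_x\rho_x\le(m-1)\max_x\rho_x.$$
*In polynomial time one can find an attack that forces at least $\max_x\rho_x$ restorations, and answer any attack with at most $\sum_x\rho_x$ restorations. If $k_a\ge n$, then also $\rho\le\rho_{\mathrm{first}}\le(m-1)\rho$.*

*Proof.* Fix $x$ with $\rho_x\ge1$. Attack the $k_a$ groups with the largest positive values of $g_i(x)$, or all groups with positive values if there are fewer. After fewer than $\rho_x$ restorations, the deleted lead over $x$ is at least $b^x_{\rho_x}+\dots+b^x_{k_a}\ge\Delta_x$. So the outcome changes.

Conversely, given any attack, restore for each $x$ the $\rho_x$ attacked groups with the largest $g_i(x)$, or all attacked groups if there are fewer. The deleted lead over $x$ is then at most $b^x_{\rho_x+1}+\dots+b^x_{k_a}<\Delta_x$.

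If $k_a\ge n$, the same bound holds when the defender guards in advance, for each $x$, the $\rho_x$ groups with the largest $g_i(x)$. Finally, any successful advance defense also answers every attack, so $\rho\le\rho_{\mathrm{first}}$. ∎

## 6 Conclusion

For three candidates, a unique winner and binary vote counts, the response number has approximation threshold exactly $2$. Sorting attains this factor, and every smaller constant factor is $\Sigma_2^p$-hard. The same threshold holds for the largest zero-sum-free sublist.

Two questions remain. For fixed $m\ge4$, our bounds place the threshold between $2$ and $m-1$ but do not determine it. Also, the elections in Theorem 8 have exponentially many voters and a constant winning margin. We do not know the threshold for three candidates when vote counts are given in unary.
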